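\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{(G)_H^{\ast\ast}}
\newcommand{\low}{(H)^G_{\ast\ast}}

\begin{document}
\title{The Legendre transform solves optimal stopping games\\ in every dimension except two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a one-dimensional diffusion the value of an optimal stopping game is given by Peskir's extension of the Legendre transform. It is the least value of a harmonic function which dominates the lower payoff until it meets the upper payoff, and the greatest value of one which does the reverse. We determine when this duality principle holds for a non-degenerate diffusion with smooth coefficients, using only functions which are harmonic on the whole state space. It holds for all continuous payoffs if and only if the dimension, with time counted when the horizon is finite, is different from two. Consequently a game option, or a bounded American option, on two or more Black--Scholes assets can be superhedged at any cost above its price by buying one European claim and selling it once. In the Heston model finitely many plain puts and bonds suffice. For one Black--Scholes asset the statement is false.
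\end{abstract}

\noindent{\footnotesize Keywords: optimal stopping games, Legendre transform, Runge approximation, static hedging.}

\noindent{\footnotesize Mathematics Subject Classification (2020): 60G40, 91A15, 31B05, 91G20.}

\section{Introduction}

This paper asks how far the convex analytic solution of optimal stopping games extends beyond one dimension. The value
\[
V(x)=\sup_\tau E_x[G(X_\tau)]
\]
of an optimal stopping problem is the least superharmonic majorant of $G$, see \cite{Dy63}. For a one-dimensional diffusion a change of scale makes superharmonic functions concave and harmonic functions affine \cite{DY,DK}. A concave function is the infimum of its tangents, so $V$ is a Legendre biconjugate: $V(x)$ is the infimum of $h(x)$ over the harmonic functions $h\ge G$.

In an optimal stopping game \cite{Dy69} a second player may end the game by paying $H\ge G$. Values and saddle points of such games are studied in \cite{BF,EV,EP}, and the corresponding financial contracts in \cite{Kifer,Ky}. Peskir \cite{Pe09} gave a semiharmonic characterisation of the value, and in \cite{Pe12} he found the matching extension of the Legendre transform. Here a tangent is required to dominate $G$ only until it meets $H$. His duality principle states that this transform agrees with the one obtained by exchanging the roles of $G$ and $H$. Sexton \cite{Sexton} treated the principle by convex analysis, allowed natural boundaries, and derived equilibria from it. The arguments of \cite{Pe12,Sexton} concern straight lines in the plane and are confined to perpetual games in one dimension.

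Beyond that setting, harmonic majorants have been studied for problems with one player. Christensen \cite{Chr} used them to compute upper bounds for American options. Jourdain and Martini \cite{JM} and Christensen, Kallsen and Lenga \cite{CKL} asked when such a bound is exact for one asset and a finite horizon, so that the American option can be hedged statically by a European one. This happens for some payoffs and not for others. Moriarty \cite{Mor} showed that in dimension at least two Harnack's inequality prevents globally harmonic majorants from recovering the value in general. He replaced them by an iteration of envelopes of functions which are harmonic on subdomains.

Our purpose is to show that the transform of \cite{Pe12,Sexton} behaves differently. With globally harmonic functions, and without iteration, it gives the value of the game in dimension one and in every dimension from three upwards. In dimension two it fails, whatever the diffusion. The reason is topological. A superharmonic function can be replaced by a finite sum of poles, and each pole can be joined to infinity by a thin needle near which the tangent has already crossed the upper payoff. In dimension at least three the process almost never approaches the needles, so they cost almost nothing. In dimension two, paths of the process can enclose a pole, and Harnack's inequality returns.

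The tools are classical. We use the approximation theorem of Lax and Malgrange \cite{Lax,Mal}, whose parabolic forms appear in \cite{Jones,EGP}, and the penalty method of \cite{BF}. Many small holes are used to imitate diffuse stopping in \cite{HN}, and polarity of points is exploited for optimal stopping in \cite{Mor}. The next section defines the game and the transforms and indicates where each result is proved.

\section{Semiharmonic characterisation}

Let $I\subseteq\R^d$ be open and connected. Let $X$ be a diffusion in $I$ with generator
\[
\mathbb L_X=\frac12\sum_{i,j}a_{ij}(x)\,\partial_i\partial_j+\sum_i b_i(x)\,\partial_i ,
\]
where $a$ and $b$ are smooth on $I$ and $a(x)$ is positive definite for each $x$. We assume that $X$ does not leave $I$ in finite time. Two cases are treated together.
\begin{itemize}
\item[(P)] \emph{Perpetual games.} The discount rate is $r>0$. Set $\cS=\Omega=I$, $\cS_T=\emptyset$, $Z=X$, $\zeta=\infty$, $\cL=\mathbb L_X-r$ and $n=d$.
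\item[(F)] \emph{Games with a finite horizon $T$.} The discount rate is $r\ge0$. Set $\cS=[0,T]\times I$, $\Omega=\R\times I$, $\cS_T=\{T\}\times I$, $\cL=\partial_t+\mathbb L_X-r$ and $n=d+1$. For the starting point $(t_0,x_0)$ set $Z_t=(t_0+t,X_t)$ and $\zeta=T-t_0$.
\end{itemize}
Thus $n$ is the dimension of the state space $\cS$ of $Z$.

Take continuous functions $G\le F\le H$ on $\cS$. Throughout we assume that, for all $z\in\cS$,
\begin{equation}\label{integ}
E_z\Big[\sup_{t\le\zeta}e^{-rt}\big(|G(Z_t)|+|H(Z_t)|\big)\Big]<\infty .
\end{equation}
In case (P) we also assume, as in \cite{Sexton}, that
\begin{equation}\label{bdry}
\lim_{t\to\infty}e^{-rt}G(Z_t)=\lim_{t\to\infty}e^{-rt}H(Z_t)\qquad P_z\text{-a.s.}
\end{equation}
The sup-player chooses a stopping time $\tau\le\zeta$ and the inf-player a stopping time $\sigma\le\zeta$. The objective is
\begin{equation}\label{objective}
R_z(\tau,\sigma)=E_z\Big[e^{-r(\tau\wedge\sigma)}\big(G(Z_\tau)\mathbb I_{[\tau<\sigma]}+F(Z_\tau)\mathbb I_{[\tau=\sigma]}+H(Z_\sigma)\mathbb I_{[\tau>\sigma]}\big)\Big],
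\end{equation}
where the discounted payoff on $\{\tau=\sigma=\infty\}$ is the limit in \eqref{bdry}. The lower and upper values are $\underline V=\sup_\tau\inf_\sigma R$ and $\overline V=\inf_\sigma\sup_\tau R$. We write $V$ for both when they agree.

A function is \emph{harmonic} in an open subset of $\Omega$ if it is smooth and $\cL h=0$ there. It is \emph{entire} if it is harmonic in $\Omega$. Let $\cH$ be the space of continuous functions on $\cS$ which are harmonic in the interior of $\cS$. In case (P) an \emph{admissible path} is any continuous path in $I$. In case (F) it is a continuous path in $\cS$ of the form $s\mapsto(t_0+s,\gamma(s))$, $0\le s\le s_1$.

\begin{definition}\label{def}
For $h\in\cH$ and $z\in\cS$ let $\cA^H(h,z)$ be the set of endpoints of admissible paths from $z$ along the whole of which $h<H$. Call $h$ a \emph{supertangent} at $z$ if
\[
h\ge G\ \text{ on }\cA^H(h,z),\qquad h\ge F\ \text{ on }\cA^H(h,z)\cap\cS_T .
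\]
Call $h$ a \emph{subtangent} at $z$ if $-h$ is a supertangent at $z$ for the payoffs $-H\le-F\le-G$. Set
\begin{align*}
\up(z)&=\inf\{h(z)\mid h\text{ is a supertangent at }z\},\\
\low(z)&=\sup\{h(z)\mid h\text{ is a subtangent at }z\}.
\end{align*}
\end{definition}

When $n=1$ the space $\cH$ is spanned by an increasing positive solution $\varphi$ and a decreasing positive solution $\psi$. Dividing by $\psi$ and using $\varphi/\psi$ as the variable turns $h$ into a straight line. The set $\cA^H(h,z)$ becomes the interval between the nearest points at which this line meets the rescaled $H$. Definition \ref{def} then gives the transforms of \cite{Pe12,Sexton}, and the \emph{duality principle} is the identity $\up=\low$.

We shall use a smooth form of the semiharmonic characterisation. Let $\mathrm{Sup}(z)$ be the set of pairs $(U,C)$ such that $C\subseteq\cS$ is compact, $z\in C$, the function $U$ is smooth in a neighbourhood of $C$ in $\Omega$, $\cL U<0$ on $C$, and
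\begin{equation}\label{pair}
U>G\ \text{ on }C,\qquad U>F\ \text{ on }C\cap\cS_T,\qquad U>H\ \text{ on }\partial_{\cS}C .
\end{equation}
Here $\partial_\cS C$ is the boundary of $C$ relative to $\cS$. Define $\mathrm{Sub}(z)$ by reversing all four inequalities and exchanging $G$ and $H$. The dual problems are
\[
\hat V(z)=\inf_{(U,C)\in\mathrm{Sup}(z)}U(z),\qquad \check V(z)=\sup_{(U,C)\in\mathrm{Sub}(z)}U(z).
\]
Taking $C=\{z\}$ shows that $\hat V\le H$ and $\check V\ge G$.

Section \ref{sec tangents} constructs entire tangents to superharmonic functions when $n\neq2$. Section \ref{sec duality} contains the two main results. Theorem \ref{main} shows that $\up=\low=V$ when $n\ne2$, and Theorem \ref{two} shows that this fails for every diffusion when $n=2$. Section \ref{sec games} applies them to equilibria and to static hedging.

\section{Harmonic tangents to superharmonic functions}\label{sec tangents}

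We first collect some standard facts. Choose bounded smooth domains $I_k$ with $\overline{I_k}\subset I_{k+1}$ and union $I$, such that $I\setminus I_k$ has no compact component. They are obtained by filling in the holes of any smooth exhaustion and passing to a subsequence. Put $Q_k=I_k$ in case (P) and $Q_k=(-k,k)\times I_k$ in case (F).

A path in $\Omega$ is \emph{horizontal} if its time coordinate is constant. In case (P) every path is horizontal. By the choice of $I_k$, each point of $\Omega\setminus Q_k$ can be joined to $\Omega\setminus Q_m$, for any $m$, by a horizontal path which avoids $Q_k$.

Let $g_k(z,y)\ge0$ be the Green function of $\cL$ in $Q_k$. In case (F) this is the discounted transition density of $X$ killed on leaving $I_k$, and it is zero unless $y$ is later than $z$. Write $\cL^*$ for the formal adjoint of $\cL$. For (G1) and (G2) below see \cite{Aronson,Fr,Pinsky}, and for the unique continuation property (UC) see \cite{Aronszajn,SS}.
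\begin{itemize}
\item[(G1)] The function $g_k$ is lower semicontinuous. Off the diagonal it is smooth, with $\cL_zg_k=0$ and $\cL_y^*g_k=0$. For $v\in C_c^\infty(Q_k)$ we have $v=-\int g_k(\cdot,y)\cL v(y)\,dy$. For some $q>1$ we have $\sup_z\int g_k(z,y)^q\,dy<\infty$.
\item[(G2)] On each compact subset of $Q_k$ the following holds for some $c>0$. In case (P) with $d\ge3$, $g_k(z,y)\ge c|z-y|^{2-d}$. In case (F), $g_k((t,x),(t+s,x'))\ge cs^{-d/2}$ whenever $0<s\le c$ and $|x-x'|^2\le s$.
\item[(UC)] If $\cL^*\phi=0$ in an open set $O$ and $\phi$ vanishes near $y\in O$, then $\phi$ vanishes at every point joined to $y$ by a horizontal path in $O$.
\end{itemize}
We also use maximum principles and local regularity for $\cL$ and $\cL^*$ without further comment.

The first lemma is the Lax--Malgrange theorem. We include the usual proof in order to cover both cases in the form needed.

\begin{lemma}\label{runge}
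Let $O\subseteq Q_k$ be open. Suppose that each point of $Q_k\setminus O$ can be joined to $\Omega\setminus Q_k$ by a horizontal path which avoids $O$. Then every function $u$ harmonic in $O$ can be approximated uniformly on each compact set $K\subset O$ by entire functions.
\end{lemma}

\begin{proof}
Fix $m>k$. We first approximate $u$ by functions harmonic in $Q_m$. Let $Y$ be the set of points which can be joined to $\Omega\setminus\overline{Q_m}$ by a horizontal path avoiding $K$. Small translates of such a path have the same properties, so $Y$ is open. Also $Y\supseteq\Omega\setminus O$. Hence $\Omega\setminus Y$ is a compact subset of $O$ containing $K$. Take $\chi\in C_c^\infty(O)$ equal to one near $\Omega\setminus Y$. Then $f=-\cL(\chi u)$ is supported in $Y\cap O$.

Let $\lambda$ be a signed measure on $K$ which annihilates all functions harmonic in $Q_m$. The function $\phi(y)=\int g_{m+1}(z,y)\,\lambda(dz)$ solves $\cL^*\phi=0$ in $Q_{m+1}\setminus K$ and vanishes on $Q_{m+1}\setminus\overline{Q_m}$. Each point of $Y\cap O$ is joined to the latter set by a horizontal path in $Q_{m+1}\setminus K$. By (UC), $\phi=0$ on $Y\cap O$, and by (G1)
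\[
\int u\,d\lambda=\int\chi u\,d\lambda=\int f(y)\phi(y)\,dy=0 .
\]
The Hahn--Banach theorem now gives the approximation.

Thus there is $u_{k+1}$, harmonic in $Q_{k+1}$, within $\eps$ of $u$ on $K$. Apply the same result with $O=Q_m$ and $K=\overline{Q_{m-1}}$ for $m=k+1,k+2,\dots$ in turn. This gives $u_{m+1}$ harmonic in $Q_{m+1}$ with $|u_{m+1}-u_m|<2^{-m}\eps$ on $\overline{Q_{m-1}}$. The limit of the $u_m$ is entire and lies within $2\eps$ of $u$ on the original set $K$.
\end{proof}

The next lemma replaces a superharmonic function by finitely many poles.

\begin{lemma}\label{poles}
Let $C\subset Q_k$ be compact, let $z_0\in C$, and let $U\in C_c^\infty(Q_k)$ satisfy $\cL U<0$ on $C$. For each $\eps>0$ there is a finite sum $u=\sum_jc_j\,g_{k+2}(\cdot,y_j)$, with $y_j\in Q_k\setminus\{z_0\}$ and with $c_j>0$ whenever $y_j\in C$, such that
\[
u\ge U-\eps\ \text{ on }C,\qquad u(z_0)\le U(z_0)+\eps .
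\]
\end{lemma}

\begin{proof}
Write $g=g_{k+2}$ and $f=-\cL U$. Let $\chi_\delta(z,y)\in[0,1]$ be continuous, equal to zero for $|z-y|\le\delta/2$ and to one for $|z-y|\ge\delta$. By (G1) and H\"older's inequality,
\[
\int g(z,y)\,\chi_\delta(z,y)\,\chi_{2\delta}(z_0,y)\,f(y)\,dy\longrightarrow U(z)\qquad(\delta\downarrow0)
\]
uniformly for $z\in C$. Fix $\delta$ so that the error is less than $\eps/2$ and $f\ge0$ within distance $\delta$ of $C$. The integrand is continuous on $C\times\overline{Q_k}$. Hence some Riemann sum
\[
\sum_jc_j\,g(z,y_j)\,\chi_\delta(z,y_j)
\]
is within $\eps$ of $U(z)$ for all $z\in C$, where $c_j$ is a positive multiple of $\chi_{2\delta}(z_0,y_j)f(y_j)$. Discard the terms with $c_j=0$. Then $|y_j-z_0|>\delta$ for all $j$, and $\mathrm{dist}(y_j,C)\ge\delta$ whenever $c_j<0$. Deleting the factors $\chi_\delta(z,y_j)$ therefore does not change the sum at $z_0$ and does not decrease it anywhere on $C$.
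\end{proof}

Each pole is now joined to the boundary by a needle. This is the only step which needs $n\ge3$.

\begin{lemma}\label{needle}
Suppose that $n\ge3$. Let $C\subset Q_k$ be compact, $z_0\in C$, $y\in Q_k\setminus\{z_0\}$ and $\eps>0$. There are a compact set $N\subset Q_{k+2}$ containing $y$ and a lower semicontinuous function $w:Q_{k+2}\to[0,\infty]$, harmonic off $N$, such that
\begin{itemize}
\item[(a)] each point of $N$ is joined to $\Omega\setminus Q_{k+1}$ by a horizontal path in $N$;
\item[(b)] $w\ge1$ on $N\cap C$ and $w(z_0)\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $g=g_{k+2}$. In both cases $w$ is a positive multiple of the integral of $g$ along a segment contained in $N$. Such a function is lower semicontinuous by Fatou's lemma, and it is harmonic off $N$.

In case (P) choose a ray from $y$ which misses $z_0$. Let $N$ be its initial segment up to the first point of $\partial I_{k+1}$. The integral of $g(z,\cdot)$ along $N$ is finite for $z=z_0$. It is infinite for $z\in N$ by (G2), because $s^{2-d}$ is not integrable at zero when $d\ge3$. A small multiple of this integral has the required properties.

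In case (F) write $y=(t,x)$. Choose a unit vector $e\in\R^d$ such that the ray $\{(t,x+se)\mid s\ge0\}$ misses $z_0$. Let $\ell$ be the least $s>0$ with $x+se\in\partial I_{k+1}$. For $0<\eta<1/\ell$ consider a thin triangle and the potential of its upper edge:
\begin{gather*}
N_\eta=\{(t+\theta,\,x+se)\mid 0\le s\le\ell,\ 0\le\theta\le\eta s\},\\
w_\eta(z)=\int_0^\ell g\big(z,(t+\eta s',\,x+s'e)\big)\,ds'.
\end{gather*}
Increasing $s$ with $\theta$ fixed proves (a). As $\eta\downarrow0$ the triangle stays at a positive distance from $z_0$, so $w_\eta(z_0)$ remains bounded.

Now let $z=(t+\theta,x+se)\in N_\eta\cap C$. Put $\theta_0=\eta s-\theta\in[0,\eta\ell]$ and $\rho=\max(\sqrt{\theta_0},\eta)$. Since $\ell-s\ge\mathrm{dist}(I_k,\partial I_{k+1})$, we have $s+\rho\le\ell$ for all small $\eta$, uniformly in $z$. For $0<s'-s\le\rho$ the time lag in the integrand is $\theta_0+\eta(s'-s)$, and
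\[
(s'-s)^2\le\theta_0+\eta(s'-s)\le2\rho^2 .
\]
For small $\eta$, (G2) therefore gives
\[
w_\eta(z)\ge c\,\rho\,(2\rho^2)^{-d/2}\ge c\,2^{-d/2}\big(\sqrt{\eta\ell}+\eta\big)^{1-d}.
\]
Since $d\ge2$, this lower bound tends to infinity as $\eta\downarrow0$. Divide $w_\eta$ by it and take $\eta$ small to obtain (b).
\end{proof}

The following is the main result of this section. It takes the place of the fact that a concave function lies below its tangents.

\begin{proposition}\label{tangent}
Suppose that $n\ne2$. Let $C\subset\Omega$ be compact, let $z_0\in C$, and let $U$ be smooth near $C$ with $\cL U<0$ on $C$. For all $\eps>0$ and $M\in\R$ there are an entire function $h$ and a compact set $K$, with $z_0\in K\subseteq C$, such that
\begin{itemize}
\item[(i)] $h(z_0)<U(z_0)+\eps$, and $h>U-\eps$ on $K$;
\item[(ii)] if a continuous path in $C$ starts at $z_0$ and leaves $K$, then $h>M$ at its point of first exit from $K$.
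\end{itemize}
\end{proposition}

\begin{proof}
If $n=1$, let $K$ be the component of $C$ containing $z_0$, so that (ii) is vacuous. Near $K$ the function $U/\psi$ is a concave function of $\varphi/\psi$. Take $h/\psi$ to be its tangent line at $z_0$.

Let $n\ge3$. After multiplying $U$ by a cut-off function we may assume that $C\subset Q_k$ and $U\in C_c^\infty(Q_k)$. Take $u$ from Lemma \ref{poles} with $\eps/3$ in place of $\eps$. Choose $M'>\eps$ such that $U-\eps+M'>M$ on $C$. Apply Lemma \ref{needle} to each pole of $u$, multiply the resulting functions by $2M'$ and add them. This gives a compact set $N$, which contains the poles and has property (a), and a lower semicontinuous $w\ge0$, harmonic off $N$, with
\[
w\ge2M'\ \text{ on }N\cap C,\qquad w(z_0)\le\eps/3 .
\]
The set $K=\{z\in C\mid w(z)\le M'\}$ is compact, contains $z_0$ and misses $N$. The function $u+w$ is harmonic in $O=Q_{k+1}\setminus N$. By property (a) and Lemma \ref{runge} there is an entire $h$ with $|h-u-w|<\eps/3$ on $K$. This implies (i).

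The point of first exit in (ii) belongs to $K$ and is a limit of points at which $w>M'$. As $w$ is continuous off $N$, we have $w=M'$ at that point. Hence $h>U-\eps+M'>M$ there.
\end{proof}

\section{Duality for the extended Legendre transform}\label{sec duality}

We begin with two lemmata which hold in every dimension. The first is the usual hedging inequality for game options, see \cite{Kifer}. For $h\in\cH$ put
\[
\sigma_h=\inf\{t\ge0\mid h(Z_t)\ge H(Z_t)\}\wedge\zeta,\qquad
\tau_h=\inf\{t\ge0\mid h(Z_t)\le G(Z_t)\}\wedge\zeta .
\]

\begin{lemma}\label{weak}
If $h$ is a supertangent at $z$ then $R_z(\tau,\sigma_h)\le h(z)$ for all $\tau$. If $h$ is a subtangent at $z$ then $R_z(\tau_h,\sigma)\ge h(z)$ for all $\sigma$. Hence
\[
\low\le\underline V\le\overline V\le\up .
\]
\end{lemma}

\begin{proof}
Let $h$ be a supertangent. For $t<\sigma_h$ we have $Z_t\in\cA^H(h,z)$, so $h(Z_t)\ge G(Z_t)$. If $\sigma_h$ is finite, then either $h\ge H$ at $Z_{\sigma_h}$, or else $\sigma_h=\zeta$ and $Z_\zeta\in\cA^H(h,z)\cap\cS_T$, where $h\ge F$. Thus the discounted payoff of $(\tau,\sigma_h)$ is at most $Y_\tau$, where
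\[
Y_t=e^{-r(t\wedge\sigma_h)}h(Z_{t\wedge\sigma_h}).
\]
The process $Y$ is a local martingale which by \eqref{integ} is bounded below by an integrable random variable. It is therefore a convergent supermartingale, and the bound on the payoff extends to $\{\tau=\sigma_h=\infty\}$. Optional sampling gives $R_z(\tau,\sigma_h)\le h(z)$. The statement about subtangents is symmetric.
\end{proof}

\begin{lemma}\label{nogap}
The dual problems satisfy $\hat V\le\check V$.
\end{lemma}

\begin{proof}
Fix $z_0\in\cS$ and $\eps>0$. Let $\rho$ be the exit time of $X$ from $I_k$. Put $D=I_k$ in case (P) and $D=[0,T]\times I_k$ in case (F), and call $\overline D\setminus D$ the lateral boundary. By \eqref{integ} and \eqref{bdry} we may choose $k$ so that $z_0\in D$ and
\begin{equation}\label{tail}
E_{z_0}\big[e^{-r\rho}(H-G)(Z_\rho)\,\mathbb I_{[\rho\le\zeta]}\big]<\eps .
\end{equation}
Mollification gives smooth functions $\tilde G\le\tilde F\le\tilde H$ which are within $\eps$ of $G,F,H$ on $\overline D$. Choose a bounded, smooth, non-decreasing function $\beta$ which vanishes on $(-\infty,0]$, such that $\beta(\eps)$ exceeds $|\cL(\tilde G-\eps)|$ and $|\cL(\tilde H+\eps)|$ on $\overline D$. Consider the penalised equation
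\[
-\cL W=\beta(\tilde G-W)-\beta(W-\tilde H)\quad\text{in }D,
\]
with $W=\tilde F$ on the lateral boundary and on $D\cap\cS_T$. The function $\tilde G-\eps$ is a subsolution and $\tilde H+\eps$ is a supersolution. Monotone iteration \cite{Sat} gives a solution $W$ between them which is continuous on $\overline D$. By local Schauder estimates it is smooth on $D$.

Let $W_0\ge0$ solve $\cL W_0=0$ in $D$ with lateral values $\tilde H-\tilde G$. In case (F) give it the terminal values $\chi\cdot(\tilde H-\tilde G)$, where $0\le\chi\le1$ is smooth, equal to one near $\partial I_k$ and supported in a thin collar of $\partial I_k$. Then $W_0$ is continuous on $\overline D$ and smooth on $D$. If the collar is thin enough, \eqref{tail} gives $W_0(z_0)\le4\eps$.

Put $p=1$ in case (P) and $p(t,x)=1+T-t$ in case (F), so that $p\ge1$ and $\cL p<0$ on $\cS$. Define
\[
U^\pm=W\pm(W_0+4\eps p),\qquad C^+=\{z\in\overline D\mid U^+(z)\le H(z)+\eps\}.
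\]
On the lateral boundary $U^+\ge\tilde H+4\eps\ge H+3\eps$. Hence $C^+$ is a compact subset of $D$, and $U^+=H+\eps$ on $\partial_\cS C^+$. We have $U^+\ge\tilde G+3\eps>G$ on $D$, and $U^+\ge\tilde F+4\eps>F$ on $D\cap\cS_T$. On $C^+$ we have $W\le H-3\eps<\tilde H$, so $\cL W\le0$ and $\cL U^+<0$ there.

In case (F) extend $U^+$ smoothly across $t=0$ and $t=T$. If $z_0\in C^+$ then $(U^+,C^+)\in\mathrm{Sup}(z_0)$. Otherwise $U^+(z_0)>H(z_0)$. In both cases $\hat V(z_0)\le U^+(z_0)$. By symmetry $\check V(z_0)\ge U^-(z_0)$, and so
\[
\hat V(z_0)-\check V(z_0)\le8\eps+8\eps p(z_0).
\]
Now let $\eps\downarrow0$.
\end{proof}

Call a class $\cK\subseteq\cH$ \emph{total} if every entire function can be approximated by members of $\cK$ uniformly on each compact subset of $\cS$. The entire functions themselves form a total class. We can now prove the duality principle.

\begin{theorem}\label{main}
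Suppose that $n\neq2$. Then the game has a value, and
\[
\up=\low=\hat V=\check V=V\qquad\text{on }\cS .
\]
Both transforms are unchanged if the tangents are restricted to any total class $\cK$.
\end{theorem}

\begin{proof}
Take $z_0\in\cS$ and $(U,C)\in\mathrm{Sup}(z_0)$. By compactness $U-2\eps$ still satisfies \eqref{pair} for all small $\eps\in(0,1)$. Apply Proposition \ref{tangent} with $M=1+\max_CH$, and choose $h\in\cK$ within $\eps$ of the resulting entire function on $K$. Then
\[
h(z_0)<U(z_0)+2\eps,\qquad h>U-2\eps\ \text{ on }K,
\]
and $h>H$ at the exit points described in (ii).

Consider a continuous path in $\cS$ from $z_0$ along which $h<H$. For as long as it stays in $C$, it cannot leave $K$, by (ii). If it left $C$, its point of first exit would therefore lie in $K\cap\partial_\cS C$. There $h>U-2\eps>H$, which is impossible. Hence the path stays in $K$, and $\cA^H(h,z_0)\subseteq K$. As $h>G$ on $K$ and $h>F$ on $K\cap\cS_T$, the function $h$ is a supertangent at $z_0$.

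Thus the infimum of $h(z_0)$ over supertangents in $\cK$ is at most $\hat V(z_0)$. By symmetry the supremum over subtangents in $\cK$ is at least $\check V(z_0)$. Lemmata \ref{weak} and \ref{nogap} give
\[
\check V\le\low\le\underline V\le\overline V\le\up\le\hat V\le\check V,
\]
and the same chain holds for the transforms restricted to $\cK$.
\end{proof}

We turn to dimension two, which comprises perpetual games in the plane and finite horizon games on the line. Here a form of Harnack's inequality holds in spite of the barrier.

\begin{lemma}\label{harnack}
Suppose that $n=2$ and let $z_0\in\cS\setminus\cS_T$. In case (P) let $B\subset I$ be a closed disc containing $z_0$. In case (F) write $z_0=(t_0,x_0)$ and let $B=[t_1,t_2]\times[x_1,x_2]\subset(t_0,T)\times I$. There is $\kappa>0$, not depending on the payoffs, with the following property. If $G\ge0$ and $H\ge M>0$ on $\cS$, and $h$ is a supertangent at $z_0$ with $h(z_0)<\kappa M$, then
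\[
G\le h<M\qquad\text{on }B .
\]
\end{lemma}

\begin{proof}
Put $s_0=1$ in case (P) and $s_0=\zeta$ in case (F). We shall take $\kappa\le1$. Until $h(Z)$ reaches $M$, the process $e^{-rt}h(Z_t)$ is a non-negative supermartingale. Hence
\[
P_{z_0}\big(h(Z_t)\ge M\text{ for some }t\le s_0\big)<e^{rs_0}\kappa .
\]
Given finitely many events of positive probability, we can therefore choose $\kappa$ so that each of them contains a sample path along which $h<M$ up to time $s_0$. The events used below have positive probability by the support theorem \cite{SV}.

In case (P) take a slightly larger concentric disc $B'\subset I$. Use the event that by time one the path has traced a closed loop in $B'\setminus B$ which winds around $B$. This event contains all paths close to a smooth curve which circles $B$ and crosses itself transversally. The component of the complement of the loop which contains $B$ lies in $B'$, and $h<M$ on its boundary. By the maximum principle $h<M$ on $B$. Hence $B\subseteq\cA^H(h,z_0)$, and $h\ge G$ on $B$.

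In case (F) index paths by calendar time and use two events. On the first, the path is above $x_2$ during $[t_1,t_2]$ and below $x_1$ at time $T$. On the second, it is below $x_1$ during $[t_1,t_2]$ and above $x_2$ at time $T$. Take paths $\omega_1$ and $\omega_2$ in these events along which $h<M$. Let $s_1$ be the last time before $t_1$, and $s_2<T$ the first time after $t_2$, at which they meet. The lens
\[
\{(t,x)\mid s_1\le t\le s_2,\ \omega_2(t)\le x\le\omega_1(t)\}
\]
contains $B$, and its boundary lies on the two paths. By the maximum principle $h<M$ on the lens. Each point of $B$ is reached by following $\omega_1$ up to time $s_1$ and then a fixed convex combination of $\omega_1$ and $\omega_2$. So again $B\subseteq\cA^H(h,z_0)$.
\end{proof}

\begin{theorem}\label{two}
Suppose that $n=2$ and let $z_0\in\cS\setminus\cS_T$. There is $\kappa>0$ such that for every $\eps>0$ there is a continuous function $0\le G\le1$ for which, with $F=G$ and $H\equiv1$,
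\[
\low(z_0)\le\overline V(z_0)\le\eps,\qquad\up(z_0)\ge\kappa .
\]
Hence the duality principle holds for all payoffs if and only if $n\ne2$.
\end{theorem}

\begin{proof}
Take $B$ and $\kappa$ from Lemma \ref{harnack} and a point $y\in B\setminus\{z_0\}$. Put $G(z)=(1-|z-y|/\delta)^+$. A supertangent with $h(z_0)<\kappa$ would satisfy $1=G(y)\le h(y)<1$. So $\up(z_0)\ge\kappa$ for every $\delta>0$.

Let $T_\delta$ be the first time at which $|Z-y|\le\delta$. The choice $\sigma=\zeta$ gives
\[
\overline V(z_0)\le E_{z_0}\big[e^{-rT_\delta}\mathbb I_{[T_\delta\le\zeta]}\big].
\]
Almost surely $Z$ does not visit $y$: points are polar for a non-degenerate planar diffusion, and in case (F) the law of $X_t$ has no atoms for $t>0$. By continuity of paths the right side tends to zero as $\delta\downarrow0$. Lemma \ref{weak} and Theorem \ref{main} complete the proof.
\end{proof}

\section{Equilibrium and static hedging in optimal stopping games}\label{sec games}

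The tangents determine strategies as well as the value. The following is immediate from Theorem \ref{main} and Lemma \ref{weak}.

\begin{corollary}
Suppose that $n\ne2$. For all $z\in\cS$ and $\eps>0$ there are entire functions $h^+$ and $h^-$ such that, for all $\tau$ and $\sigma$,
\[
R_z(\tau,\sigma_{h^+})-\eps\le V(z)\le R_z(\tau_{h^-},\sigma)+\eps .
\]
In particular $(\tau_{h^-},\sigma_{h^+})$ is a $2\eps$-Nash equilibrium at $z$.
\end{corollary}

For the rest of the paper we are in case (F). Regard $P_z$ as a pricing measure and the game as a game option with price $V$. European claims are traded at their model prices. A portfolio of such claims, none of which expires before $T$, is worth $h(Z_t)$ for a function $h\in\cH$. Call the portfolio a \emph{static hedge} if there is a cancellation time $\sigma$ such that, for every exercise time $\tau$, the proceeds $h(Z_{\tau\wedge\sigma})$ of its sale almost surely cover the payoff in \eqref{objective}.

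Static hedges are exactly the portfolios whose value is a supertangent. One direction was shown in the proof of Lemma \ref{weak}. Conversely, for a static hedge the choice $\tau=\zeta$ forces $\sigma\ge\sigma_h$. Suppose that an admissible path violated Definition \ref{def}. By the support theorem $Z$ would follow it closely with positive probability, and exercise at its final time would not be covered.

We consider two models with $n\ge3$, each with a linear class $\cK$ of portfolios.
\begin{itemize}
\item[(BS)] The logarithms $X$ of $d\ge2$ asset prices form a Brownian motion with constant drift and non-singular covariance. The class $\cK$ consists of the prices of European claims $f(X_T)$ with $f\in C_c^\infty(\R^d)$.
\item[(H)] In the Heston model \cite{Heston} there is one asset $S=e^x$, and $X=(x,v)$ solves
\[
dx_t=(r-v_t/2)\,dt+\sqrt{v_t}\,dW^1_t,\qquad dv_t=(\alpha-\mu v_t)\,dt+\xi\sqrt{v_t}\,dW^2_t
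\]
in $I=\R\times(0,\infty)$. Here $2\alpha\ge\xi^2>0$ and the correlation $\varrho$ satisfies $|\varrho|<1$. Fix any $T_1>T$. The class $\cK$ consists of the prices of finite portfolios of bonds and European puts on $S$ with maturities in $(T,T_1)$.
\end{itemize}

\begin{lemma}\label{total}
In both models the class $\cK$ is total.
\end{lemma}

\begin{proof}
In (BS) the operator $\cL$ has constant coefficients. By Malgrange's theorem \cite[Theorem 7.3.6]{Hor}, every entire function is a locally uniform limit of real finite sums of solutions which are polynomials times exponentials. Such a sum has exponential growth, so it is the price of its own value at time $T$. Multiplying that payoff by smooth cut-off functions increasing to one gives prices in $\cK$ which converge to it locally uniformly on $\cS$.

In (H) let $\lambda(dt,dx,dv)$ be a signed measure with compact support in $\cS$ which annihilates $\cK$. By the Hahn--Banach theorem it suffices to show that $\lambda$ annihilates every entire function.

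\emph{Step 1.} Fix $u\in[1/3,2/3]$. The quadratic $\frac12\xi^2w^2+(\varrho\xi u-\mu)w+\frac12(u^2-u)$ has roots $w_-<0<w_+$. Let $B_s(w)$ be the flow of the differential equation whose right side is this quadratic, with $B_0(w)=w$. Put $\gamma=\frac12\xi^2(w_+-w_-)$ and $y=(w-w_-)/(w_+-w_-)$. Then
\[
\frac{B_s(w)-w_-}{w_+-w_-}=\frac{ye^{-\gamma s}}{1-y(1-e^{-\gamma s})}.
\]
For $s\ge0$ and $\mathrm{Re}\,w<w_+$ the real part of the last denominator is at least $e^{-\gamma s}$. For $s\le0$ and $\mathrm{Re}\,w>w_-$ it is at least one. In these two ranges $B_s$ is therefore holomorphic, and
\begin{equation}\label{Bbound}
|B_s(w)|\le c(1+|w|)\qquad(|s|\le T),
\end{equation}
with $c$ independent of $u$. Define
\[
\Phi_w(s,x,v)=\exp\Big(ux+(u-1)rs+\alpha\int_0^sB_{s'}(w)\,ds'+B_s(w)v\Big).
\]
For $s\ge0$ and $\mathrm{Re}\,w\le0$ the affine transform formula for this model reads
\[
\Phi_w(s,x,v)=e^{-rs}E_{(x,v)}\big[e^{ux_s+wv_s}\big].
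\]

Since
\[
S^u=u(1-u)\int_0^\infty\big(k-(k-S)^+\big)k^{u-2}\,dk,
\]
Fubini's theorem shows that $\lambda$ annihilates $\Phi_0(T'-t,x,v)$ for each $T'\in(T,T_1)$. By the flow property this function is a constant multiple of $\Phi_w(T-t,x,v)$ with $w=B_{T'-T}(0)$. These values of $w$ fill an interval. By analyticity $\lambda$ annihilates $\Phi_w(T-t,x,v)$ for all $w\in(w_-,w_+)$. The flow preserves this interval in both time directions, so the flow property gives
\begin{equation}\label{annih}
\int\Phi_w(s-t,x,v)\,d\lambda=0\qquad(s\in\R,\ w_-<w<w_+).
\end{equation}

\emph{Step 2.} Let $(\Pi_s)$ be the transition function of $X$, and define signed measures on $I$ by
\[
\nu_s=\int_{\{t\le s\}}e^{-r(s-t)}\,\Pi_{s-t}\big((x,v),\cdot\big)\,d\lambda .
\]
For $0\le s\le T$ and $w_-<w<w_+$, \eqref{annih} gives
\[
\Lambda(w):=\int_{\{t\le s\}}\Phi_w(s-t,x,v)\,d\lambda=-\int_{\{t>s\}}\Phi_w(s-t,x,v)\,d\lambda .
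\]
The first integral is holomorphic for $\mathrm{Re}\,w<w_+$ and the second for $\mathrm{Re}\,w>w_-$. So $\Lambda$ extends holomorphically to $\mathbb C$. By \eqref{Bbound} it has exponential type at most $c'$, for a constant $c'$ independent of $s$ and $u$.

On the imaginary axis $\Lambda(w)=\int e^{ux+wv}\,d\nu_s$ is the Fourier transform of the finite measure $A\mapsto\int_{\R\times A}e^{ux}\,d\nu_s$. By the Paley--Wiener--Schwartz theorem this measure vanishes on $(c',\infty)$. This holds for every $u\in[1/3,2/3]$, so uniqueness of Laplace transforms in $x$ gives $\nu_s=0$ on $\{v>c'\}$. For $s=T$ we have $\Lambda=0$, and so $\nu_T=0$. Thus $\nu_s=0$ for all $s\notin[0,T)$.

\emph{Step 3.} By Dynkin's formula the measure $\phi=\nu_s\,ds$ on $\Omega$ satisfies $\cL^*\phi=-\lambda$ in the sense of distributions. Take a compact rectangle $J\subset I$ such that $[0,T]\times J$ contains the support of $\lambda$. In $\R\times(I\setminus J)$ the distribution $\phi$ is a smooth solution of $\cL^*\phi=0$ which vanishes for large $v$. The set $I\setminus J$ is connected, so $\phi=0$ there by (UC). Hence $\phi$ has compact support in $\Omega$, and every entire $h$ satisfies $\int h\,d\lambda=-\int\cL h\,d\phi=0$.
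\end{proof}

\begin{theorem}\label{hedge}
In the models {\rm(BS)} and {\rm(H)} the price of a game option is the infimum of the costs of its static hedges in $\cK$.

The price of an American option with continuous payoff $0\le G\le M$ is likewise the infimum of the costs of hedges of the following kind. The seller buys a portfolio in $\cK$, sells it on exercise or when its value first reaches $M$, and holds cash afterwards.
\end{theorem}

\begin{proof}
The first statement follows from Theorem \ref{main} and Lemma \ref{total}, since static hedges are supertangents and conversely. For the second take $F=G$ and $H\equiv M$. As $r\ge0$, we have $R_z(\tau,\sigma)\ge R_z(\tau,\zeta)$ for all $\tau$ and $\sigma$, so $V$ is the American price. Cash of amount $M$ covers any later exercise.
\end{proof}

\begin{remark}
The static hedges of \cite{DEK,CS} use options which expire at many dates during the life of the contract. In Theorem \ref{hedge} nothing expires before $T$. In contrast with \cite{JM,Chr,CKL}, the European payoff may take negative values, and the portfolio may be sold before exercise. Its value stays above $G$ until it is sold. The proof gives no bound on the size of the positions, and we do not claim that the infimum is attained.
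\end{remark}

\begin{example}[American put]
Take an American put on the first asset in the model (BS) with $d=2$. The second asset may be independent of the first, and it plays no part in the price. Theorem \ref{hedge} shows that one European claim on the two assets, sold once, hedges the put at any cost above its price. The question in \cite{CKL}, which allows only one asset and no early sale, is a different one and is not settled here.
\end{example}

In case (F) the payoff in Theorem \ref{two} depends on time. We finish with an Israeli-$\delta$ option, in the sense of \cite{Ky}, which shows that the failure for one asset does not rely on this.

\begin{example}[An Israeli-$\delta$ option on one asset]
Let $r=0$ and $dX_t=X_t\,dW_t$ in $I=(0,\infty)$. Take
\[
G(x)=F(x)=(2-x)^++(1-|x-3|)^+,\qquad H=G+\delta,\qquad\delta\ge2 .
\]
As $G\le2\le H$, the value $V$ is the American price of $G$. It is continuous, and it is harmonic where $V>G$. Let $P\le V$ be the European price of $G$. Since $X_t\to0$, we can fix $T$ so large that $P(0,3)>1$. Put $z_0=(0,3)$. We claim that
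\[
\up(z_0)>V(z_0)\qquad\text{for all large }\delta,
\]
so that the costs of static hedges are bounded away from the price.

On each side of $3$ the function $G$ is convex and not affine. Stopping on reaching $3$ or at time $T$, and applying Jensen's inequality, gives $V(t,x)>G(x)$ for $t<T$ and $x\ne3$. By continuity there is $t_1\in(0,T)$ with $V(t,3)>1=G(3)$ for $t\le t_1$. Thus $V>G$ on $[0,t_1]\times I$, and $V(z_0)=E_{z_0}[V(Z_{t_1})]$.

Suppose that the claim fails along a sequence $\delta_m\to\infty$. Choose corresponding supertangents $h_m$ with $h_m(z_0)<3$ and $h_m(z_0)\to V(z_0)$. Lemma \ref{harnack}, with $M=3/\kappa$, shows that on each compact rectangle in $(0,T)\times I$ the $h_m$ eventually dominate $G$ and are uniformly bounded. A subsequence therefore converges locally uniformly to a harmonic function $h\ge G\ge0$ on $(0,T)\times I$. By optional sampling $h\ge V$.

The supermartingale property gives
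\[
P_{z_0}(\sigma_{h_m}\le t_1)\le3/\delta_m,\qquad E_{z_0}\big[h_m(Z_{t_1})\mathbb I_{[\sigma_{h_m}>t_1]}\big]\le h_m(z_0).
\]
By Fatou's lemma $E_{z_0}[h(Z_{t_1})]\le V(z_0)=E_{z_0}[V(Z_{t_1})]$, so $h=V$ at time $t_1$. The function $h-V\ge0$ is harmonic on each side of the line $x=3$. By the strong maximum principle and continuity, $h=V$ on $[t_1,T)\times I$. Hence $V$ is bounded and harmonic on $(t_1,T)\times I$, and so $V=P$ there. But $G$ has a concave kink at $3$, which gives $P(t,3)<G(3)\le V(t,3)$ for $t$ close to $T$. This contradiction proves the claim.

If a second Black--Scholes asset is added to the market, Theorem \ref{hedge} applies to the same option and the gap disappears.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.
\bibitem{Aronszajn} N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.} 36 (1957), 235--249.
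\bibitem{BF} A. Bensoussan and A. Friedman. Nonlinear variational inequalities and differential games with stopping times. \emph{J. Funct. Anal.} 16 (1974), 305--352.
\bibitem{Chr} S. Christensen. A method for pricing American options using semi-infinite linear programming. \emph{Math. Finance} 24 (2014), 156--172.
\bibitem{CKL} S. Christensen, J. Kallsen and M. Lenga. Are American options European after all? \emph{Ann. Appl. Probab.} 32 (2022); arXiv:2002.05571.
\bibitem{CS} S.-L. Chung and P.-T. Shih. Static hedging and pricing American options. \emph{J. Banking Finance} 33 (2009), 2140--2149.
\bibitem{DK} S. Dayanik and I. Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107 (2003), 173--212.
\bibitem{DEK} E. Derman, D. Ergener and I. Kani. Static options replication. \emph{J. Derivatives} 2(4) (1995), 78--95.
\bibitem{Dy63} E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Math. Dokl.} 4 (1963), 627--629.
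\bibitem{Dy69} E. B. Dynkin. Game variant of a problem on optimal stopping. \emph{Soviet Math. Dokl.} 10 (1969), 270--274.
\bibitem{DY} E. B. Dynkin and A. A. Yushkevich. \emph{Markov Processes: Theorems and Problems}. Plenum, 1969.
\bibitem{EP} E. Ekstr\"om and G. Peskir. Optimal stopping games for Markov processes. \emph{SIAM J. Control Optim.} 47 (2008), 684--702.
\bibitem{EV} E. Ekstr\"om and S. Villeneuve. On the value of optimal stopping games. \emph{Ann. Appl. Probab.} 16 (2006), 1576--1596.
\bibitem{EGP} A. Enciso, M. \'A. Garc\'ia-Ferrero and D. Peralta-Salas. Approximation theorems for parabolic equations and movement of local hot spots. \emph{Duke Math. J.} 168 (2019), 897--939.
\bibitem{Fr} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{HN} W. Hansen and I. Netuka. Convexity properties of harmonic measures. \emph{Adv. Math.} 218 (2008), 1181--1223.
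\bibitem{Heston} S. L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud.} 6 (1993), 327--343.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Jones} B. F. Jones. An approximation theorem of Runge type for the heat equation. \emph{Proc. Amer. Math. Soc.} 52 (1975), 289--292.
\bibitem{JM} B. Jourdain and C. Martini. American prices embedded in European prices. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18 (2001), 1--17.
\bibitem{Kifer} Y. Kifer. Game options. \emph{Finance Stoch.} 4 (2000), 443--463.
\bibitem{Ky} A. E. Kyprianou. Some calculations for Israeli options. \emph{Finance Stoch.} 8 (2004), 73--86.
\bibitem{Lax} P. D. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. \emph{Comm. Pure Appl. Math.} 9 (1956), 747--766.
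\bibitem{Mal} B. Malgrange. Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Ann. Inst. Fourier} 6 (1956), 271--355.
\bibitem{Mor} J. Moriarty. Iterated harmonic envelopes for multidimensional optimal stopping. arXiv:2505.09725, version of November 2026.
\bibitem{Pe09} G. Peskir. Optimal stopping games and Nash equilibrium. \emph{Theory Probab. Appl.} 53 (2009), 558--571.
\bibitem{Pe12} G. Peskir. A duality principle for the Legendre transform. \emph{J. Convex Anal.} 19 (2012), 609--630.
\bibitem{Pinsky} R. G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.
\bibitem{Sat} D. H. Sattinger. Monotone methods in nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.} 21 (1972), 979--1000.
\bibitem{SS} J.-C. Saut and B. Scheurer. Unique continuation for some evolution equations. \emph{J. Differential Equations} 66 (1987), 118--139.
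\bibitem{Sexton} J. Sexton. Nash equilibrium and the Legendre transform in optimal stopping games with one dimensional diffusions. \emph{J. Convex Anal.} 22 (2015), 177--218; arXiv:1301.0028.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp.} III (1972), 333--359.
\end{thebibliography}

\end{document}
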